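# The complexity of the closure condition in modified penalty methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Feasibility guarantees for modified smooth penalty methods assume that the feasible set is the closure of the strictly feasible set. We study the worst-case complexity of this condition for rational polynomial constraints, with the dimension part of the input. It is coNP-hard for four quadratic inequalities on $\mathbb R^n$ and $\forall\mathbb R$-complete for each fixed number $m\geqslant6$ of them, although feasibility of such systems is decidable in polynomial time. It is $\Pi_2^p$-complete for one quadratic inequality on a box, and $\forall\exists\mathbb R$-complete for one quartic inequality or for arbitrarily many quadratic inequalities. The constructions give corresponding results on the existence of local minimizers. We also prove that it is $\exists\forall\mathbb R$-complete to decide whether a system of quadratic equations has an isolated real solution.

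**Keywords** modified penalty function, strict feasibility, quadratic constraints, local minimizer, computational complexity

**Chinese Library Classification** O221.2

**2010 Mathematics Subject Classification** 90C30, 90C60, 68Q17

## 0 Introduction

We are concerned with the problem

$$
[P]\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\leqslant0,\ i=1,\ldots,m,\quad x\in X,
$$

where $X$ is $\mathbb R^n$ or a box and the $g_i$ are polynomials. All data are rational. Put

$$
G(x)=\max_i g_i(x),\qquad S=\{x\in X\mid G(x)\leqslant0\},\qquad \overline S=\{x\in X\mid G(x)<0\}.
$$

The *closure condition* is

$$
\operatorname{cl}(\overline S)=S. \tag{0.1}
$$

Bai and Luo [3], continuing [23], smooth the lower order penalty function from above, so that feasible points near the boundary are also charged. Under (0.1) and some further assumptions, they show that its global minimizers are feasible and nearly optimal for large penalty parameters [3, Theorem 1.2]. They remark that their hypotheses are difficult to verify, and their algorithm proceeds without checking them [3, Remark 1.2]. We ask how difficult (0.1) is, and how it compares with the feasibility problem itself.

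Recall that $\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems reducible in polynomial time to the truth of sentences over the reals with the indicated quantifier blocks. Their complements form $\forall\mathbb R$ and $\forall\exists\mathbb R$. One has $\mathrm{coNP}\subset\forall\mathbb R$ and $\Pi_2^p\subset\forall\exists\mathbb R$.

Condition (0.1) fails exactly when $G$ has a local minimizer of value zero. Testing a given point for local minimality is coNP-hard [16]. Ahmadi and Zhang proved that the existence of a local minimizer is NP-hard for quadratic programs and for quartic polynomials [1], and treated cubics by semidefinite programming [2]. Inclusion of one general semialgebraic set in the closure of another is $\forall\exists\mathbb R$-complete [7, 12, 18]. These hardness results do not cover a fixed number of quadratic constraints. In that case, feasibility and the comparison of a quadratic objective with a rational threshold are decidable in polynomial time [4, 11].

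Our main results form the last column of the following table.

| Constraints | $X$ | Is $S$ nonempty? | Does (0.1) hold? |
|---|---|---|---|
| 4 or 5 quadratics | $\mathbb R^n$ | in P | coNP-hard |
| $m\geqslant6$ quadratics, $m$ fixed | $\mathbb R^n$ | in P | $\forall\mathbb R$-complete |
| one quadratic | box | NP-complete | $\Pi_2^p$-complete |
| one quartic, or any number of quadratics | either | $\exists\mathbb R$-complete | $\forall\exists\mathbb R$-complete |

The first two rows are the main point: the condition is intractable in a class where global optimization is tractable. They rest on three quadratic inequalities that force two vectors of any length to be parallel. That three quadrics can already have complicated topology was shown in [9].

The simplest violation of (0.1) is an isolated feasible point, a known obstacle in global optimization [21]. Bürgisser and Cucker [7] placed the existence of an isolated point at the second level of the real hierarchy without a matching lower bound. We prove completeness at that level for rational input.

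Section 1 treats a fixed number of quadratic constraints. Section 2 treats the other two rows and isolated points. Section 3 gives the consequences for local minimizers and two examples.

## 1 A fixed number of quadratic constraints

Throughout, $|\cdot|$ is the Euclidean norm and a *form* is a homogeneous polynomial.

**Definition 1.1** *A point of $S\setminus\operatorname{cl}(\overline S)$ is called hidden.*

Thus (0.1) says that there is no hidden point. The hidden points are the local minimizers of $G$ on $X$ with value zero.

**Lemma 1.1** *Let the $g_i$ be forms of the same positive degree. Then every local minimizer of $G$ on $\mathbb R^n$ is hidden, and (0.1) holds for $X=\mathbb R^n$ if and only if it holds for $X=[-1,1]^n$.*

**Proof** If $G(x)\ne0$, a slight rescaling of $x$ decreases $G$. A hidden point in $\mathbb R^n$ can be scaled into the box. Finally, if strictly feasible points $x^\nu\in\mathbb R^n$ converge to a point of the box, so do the points $x^\nu/\max\{1,\|x^\nu\|_\infty\}$. ∎

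For $u,v\in\mathbb R^d$ and $z\in\mathbb C\cong\mathbb R^2$, let

$$
\gamma=|u|^2-|v|^2+2\mathrm i\,u^Tv,\qquad H=\gamma-z^2.
$$

Let $\ell_0(H)=-6\operatorname{Re}H$ and $\ell_{1,2}(H)=6\operatorname{Re}H\pm6\operatorname{Im}H$. Define three real quadratic forms

$$
Q_s=|u|^2+|v|^2-|z|^2+\ell_s(H),\qquad s=0,1,2, \tag{1.1}
$$

and write $Q=\max_sQ_s$. The double angle formulas give

$$
D:=|u|^2+|v|^2-|\gamma|=2\min_\theta|u\cos\theta+v\sin\theta|^2. \tag{1.2}
$$

Hence $D\geqslant0$, with equality exactly when $u$ and $v$ are linearly dependent.

**Lemma 1.2** *We have $Q\geqslant D+|H|$. If $H=0$, then $Q_0=Q_1=Q_2=D$. If $H\neq0$, then an arbitrarily small change of $z$ decreases $Q$.*

**Proof** Let $H=a+\mathrm ib$. If $a\geqslant0$, then $\max_s\ell_s(H)=6a+6|b|$. If $a<0$, this maximum is at least $\frac23\cdot6|a|+\frac13(6|b|-6|a|)=2|a|+2|b|$. So it is always at least $2|H|$. Since $|z|^2\leqslant|\gamma|+|H|$, the first assertion follows. The second is immediate.

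For small $\delta>0$, choose $z'$ near $z$ with $z'^2=z^2+\delta H$. Then $H$ becomes $(1-\delta)H$ and $|z'|^2\geqslant|z|^2-\delta|H|$. Thus $Q$ decreases by at least $\delta|H|$. ∎

**Theorem 1.1** *Deciding (0.1) is coNP-hard for four quadratic forms on $X=\mathbb R^n$, even when their coefficients are integers bounded by a polynomial in $n$.*

**Proof** We use the betweenness problem, which is NP-complete [17]. An instance consists of $L$ ordered triples of distinct elements of $\{1,\ldots,N\}$. If the $j$th triple is $(i,i',i'')$, put

$$
a_j(x)=x_{i'}-x_i,\qquad b_j(x)=x_{i''}-x_{i'}.
$$

The question is whether some permutation $x$ of $(1,\ldots,N)$ satisfies $a_j(x)b_j(x)>0$ for all $j$. Any real solution gives such a permutation, by perturbing and ranking its coordinates.

Introduce $y=(y_1,\ldots,y_L)$ with $y_j=(\alpha_j,\beta_j)\in\mathbb R^2$. In (1.1) take $u=y$ and $v=(y_1,2y_2,\ldots,Ly_L)$. Let

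$$
P(y)=2\sum_j\alpha_j\beta_j,\qquad h(x,y)=\sum_j\big(\alpha_ja_j(x)+\beta_jb_j(x)\big),\qquad \eta=(20L^2N)^{-2}.
$$

The four forms in $(x,y,z)$ are

$$
g_{1,2}=Q_0-\eta P\pm h,\qquad g_3=Q_1-\eta P,\qquad g_4=Q_2-\eta P. \tag{1.3}
$$

Multiplication by $1/\eta$ gives polynomially bounded integer coefficients. We show that a hidden point exists if and only if the instance is solvable.

*Step 1. Feasible vectors $y$ concentrate on one block.* By (1.2),

$$
D(y)=\min_\theta\sum_jc_j(\theta)|y_j|^2,\qquad c_j(\theta)=2(\cos\theta+j\sin\theta)^2.
$$

For each $\theta$,

$$
c_j(\theta)<(5L)^{-2}\quad\text{for at most one }j. \tag{1.4}
$$

Indeed, two such indices would give $|\sin\theta|<2/(5L)$ and $|\cos\theta|<3/5$, which is impossible.

Let $Y=\{y\mid D(y)\leqslant\eta P(y)\}$ and $\rho=1/(4LN)$. A unit vector $y\in Y$ has $D(y)\leqslant\eta$ and $P(y)\geqslant0$. By (1.4), there is an index $j$ with

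$$
\sum_{i\ne j}|y_i|^2\leqslant\rho^2,\qquad 2\alpha_j\beta_j\geqslant-\rho^2. \tag{1.5}
$$

Feasibility means $Q\leqslant\eta P$ and $|h|\leqslant\eta P-Q_0$. By Lemma 1.2 it implies $D+|H|\leqslant\eta P$. Hence, for a constant $C$ depending only on the instance, every feasible point satisfies

$$
y\in Y,\qquad |z|^2\leqslant C|y|^2,\qquad |h(x,y)|\leqslant C|y|^2. \tag{1.6}
$$

*Step 2. A solution gives a hidden point.* Let the permutation $x$ solve the instance, and let $y\in Y$ be a unit vector. For the index $j$ in (1.5),

$$
(\alpha_ja_j+\beta_jb_j)^2\geqslant|y_j|^2-N^2\rho^2\geqslant7/8.
$$

The other terms of $h$ have total absolute value at most $\sqrt{2L}\,N\rho<1/2$. Therefore $|h(x',y)|\geqslant|y|/4$ for all $y\in Y$ and all $x'$ near $x$. By (1.6), every feasible point near $(x,0,0)$ has $y=0$ and $z=0$. All four forms vanish at such points, so $(x,0,0)$ is hidden.

*Step 3. A feasible point with $y\ne0$ is not hidden.* We first show that $(y,z)$ is a limit of points $(y^\nu,z^\nu)$ with $Q<\eta P$. By Lemma 1.2, only the case $H=0$, $D(y)=\eta P(y)$ needs attention. A small change of $y$ can be followed by a small change of $z$ that keeps $H=0$. It therefore suffices to show that $y$ is not a local minimizer of $D-\eta P$.

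Suppose that it is, and let $\theta$ attain the minimum defining $D(y)$. The quadratic form

$$
\sum_j\big(c_j(\theta)|y_j|^2-2\eta\alpha_j\beta_j\big)
$$

majorizes $D-\eta P$ and vanishes at $y$. So it has a local minimum at $y$, is positive semidefinite, and has $y$ in its kernel. Its $j$th block has eigenvalues $c_j(\theta)\mp\eta$ with eigenvectors $(1,\pm1)$. Thus $y_j\neq0$ requires $c_j(\theta)=\eta$ and $\alpha_j=\beta_j$. By (1.4), only one block of $y$ is nonzero. Then $D(y)=0<\eta P(y)$, a contradiction.

Next, the linear form $h(\cdot,y)$ is nonzero. To see this, normalize $|y|=1$ and use (1.5). The $j$th term contributes to $\nabla_xh$ a vector of norm at least $|y_j|>1/2$. The other terms contribute norm at most $2\sqrt L\rho\leqslant1/2$.

The positive numbers $r^\nu=(\eta P-Q_0)(y^\nu,z^\nu)$ have a limit that is at least $|h(x,y)|$. Choose $h^\nu\to h(x,y)$ with $|h^\nu|<r^\nu$. Since $h(\cdot,y)\ne0$, there are $x^\nu\to x$ with $h(x^\nu,y^\nu)=h^\nu$. The points $(x^\nu,y^\nu,z^\nu)$ are strictly feasible.

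*Step 4. A hidden point gives a solution.* By Step 3 and (1.6), a hidden point has the form $(x,0,0)$. Suppose $a_j(x)b_j(x)<0$ for some $j$. Take $y_j=\delta(b_j,-a_j)$, set the other blocks to zero, and choose $z^2=\gamma$. Then $h=D=0$ and $P>0$. These points are strictly feasible and tend to $(x,0,0)$ as $\delta\to0$.

If $a_j(x)b_j(x)=0$, then $x$ is a limit of points with $a_jb_j<0$, because $a_j,b_j$ are independent linear forms. Again $(x,0,0)$ is not hidden. So at a hidden point all the products are positive. ∎

Two more constraints allow us to encode arbitrary real feasibility problems. The following construction will also be used in Section 2.

**Definition 1.2** *Given a closed cone $K$ and bilinear forms $h_1(x,y),\ldots,h_b(x,y)$, call $x$ avoiding if $y=0$ is the only point of $K$ at which all $h_i(x,y)$ vanish.*

**Lemma 1.3** *Let $Q_0,\ldots,Q_a$ be any quadratic forms in $y$, let $K=\{y\mid Q_j(y)\leqslant0\text{ for all }j\}$, and suppose that $Q_0=0$ on $K$. Let $h_1,\ldots,h_b$ be bilinear forms in $(x,y)$. Introduce scalars $t,w$ and a vector $s$, and put*

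$$
h_{b+1}=tw-s^Ty,\qquad h_0=-(h_1+\cdots+h_{b+1}).
$$

*Then the system of $a+b+2$ homogeneous quadratic inequalities*

$$
Q_0+h_i\leqslant w^2\quad(0\leqslant i\leqslant b+1),\qquad Q_j\leqslant w^2\quad(1\leqslant j\leqslant a) \tag{1.7}
$$

*has a hidden point if and only if an avoiding $x$ exists.*

**Proof** Since the $h_i$ sum to zero, (1.7) implies $Q_0\leqslant w^2$ and $|h_i|\leqslant(b+1)(w^2-Q_0)$.

Let $x$ be avoiding. Suppose that strictly feasible points converge to the point with this $x$, with $t=1$, and with $s,y,w$ zero. Along the sequence $r=|(y,w)|>0$ and $h_i=O(r^2)$. Let $(\bar y,\bar w)$ be a limit point of $(y,w)/r$. Dividing $h_i$ by $r$ gives $\bar w=0$ and $h_i(x,\bar y)=0$ for $1\leqslant i\leqslant b$. Dividing $Q_j\leqslant w^2$ by $r^2$ gives $\bar y\in K$. Hence $\bar y=0$, a contradiction. So the limit point is hidden.

Now suppose that no $x$ is avoiding, and take a feasible point. If $w\neq0$, multiplying $w$ and dividing $t$ by $1+\delta$ makes every inequality strict. If $w=0$, then $y\in K$, so $Q_0=0$ and all $h_i$ vanish. It suffices to find nearby points with $y\in K$, all $h_i=0$ and $w\ne0$.

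When $y\ne0$, replace $w$ by $\delta$ and $s$ by $s+t\delta y/|y|^2$. When $y=0$, take a nonzero $y^*\in K$ with $h_i(x,y^*)=0$ for $1\leqslant i\leqslant b$. Choose $(s',t')$ near $(s,t)$ with $t'\ne0$ and $s'^Ty^*\neq0$. Then take $y=\delta y^*$ and $w=\delta s'^Ty^*/t'$ with $\delta$ small. ∎

**Theorem 1.2** *For every fixed $m$, deciding (0.1) for $m$ quadratic constraints on $X=\mathbb R^n$ belongs to $\forall\mathbb R$. For $m\geqslant6$ it is $\forall\mathbb R$-complete, even for forms.*

**Proof** Solvability of a fixed number of real quadratic equations can be decided with polynomially many arithmetic operations and sign tests [11]. A point $x\in S$ is hidden exactly when, for some $r>0$, the $2m+1$ equations

$$
g_i(x')+\sigma_i^2=0,\quad \sigma_i\sigma_i'=1\quad(1\leqslant i\leqslant m),\qquad |x'-x|^2+\sigma_0^2=r
$$

have no solution $(x',\sigma,\sigma')$. Thus failure of (0.1) has a real certificate $(x,r)$ that can be verified in polynomial time on a real RAM. Problems with such certificates belong to $\exists\mathbb R$ [10].

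For hardness it suffices to take $m=6$, since constraints can be repeated. Solvability of a system of strict quadratic inequalities is $\exists\mathbb R$-hard, because it includes realizability of simple order types [14, 19]. Write each quadratic as a sum of products $ad$ of affine functions. For each product introduce a variable $c$ and require $ad>c$. For each quadratic, require the sum of its variables $c$ to be positive. After homogenization with a variable $x_0$, we obtain a system

$$
a_j(x)d_j(x)>x_0c_j(x),\qquad j=1,\ldots,L, \tag{1.8}
$$

with linear forms $a_j,c_j,d_j$. We include $x_0^2>0$ among these inequalities. Any solution can be scaled to have $x_0=1$, so solvability is preserved.

Let $\lambda_1(\tau),\ldots,\lambda_L(\tau)$ be the Lagrange polynomials for the nodes $1,\ldots,L$, and let $\omega(\tau)=\prod_j(\tau-j)$. With one more variable $\kappa$, define

$$
M(\tau)=\begin{pmatrix}\sum_j\lambda_ja_j& x_0(1+\omega^2)\\ \sum_j\lambda_jc_j-\kappa\omega^2&\sum_j\lambda_jd_j\end{pmatrix}=\sum_{i=0}^{2L}\tau^iM_i.
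$$

The $M_i$ are linear in $(x,\kappa)$. Also $\det M(j)=a_jd_j-x_0c_j$ and $\det M_{2L}=x_0\kappa$.

Introduce $y_0,\ldots,y_{2L}\in\mathbb R^2$, and in (1.1) take $u=(y_0,\ldots,y_{2L-1})$ and $v=(y_1,\ldots,y_{2L})$. By Lemma 1.2, the cone $K=\{(y,z)\mid Q\leqslant0\}$ is given by $D=0$ and $z^2=\gamma$, and $Q_0$ vanishes on it. The equation $D=0$ says that either $u=0$, or $y_i=\tau^iy_0$ for some real $\tau$ and all $i$.

Let $h_1,h_2$ be the two components of $\sum_iM_iy_i$. Then $(x,\kappa)$ is avoiding if and only if

$$
x_0\kappa\ne0\quad\text{and}\quad\det M(\tau)\ne0\ \text{ for all }\tau\in\mathbb R. \tag{1.9}
$$

If (1.9) holds, $\det M$ has constant sign. This sign is positive because one of its values is $x_0^2$. Hence $x$ solves (1.8).

Conversely, let $x$ solve (1.8) with $x_0=1$. Then $\det M=\Delta+\kappa\omega^2(1+\omega^2)$, where $\Delta$ is independent of $\kappa$, has degree less than $4L$, and is positive at the nodes. The quotient $\Delta/(\omega^2(1+\omega^2))$ tends to $+\infty$ at the nodes and to zero at infinity, so it is bounded below. Thus (1.9) holds for large $\kappa$.

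Lemma 1.3, applied to the variable $(y,z)$ with $a=b=2$, now gives six forms having a hidden point exactly when (1.8) is solvable. ∎

**Remark 1.1** For $m=1$ and $X=\mathbb R^n$ the condition is easy, since a local minimizer of a quadratic is global. We do not classify $m=2,3$. For $m=4,5$ we have proved coNP-hardness and membership in $\forall\mathbb R$, but not completeness.

## 2 Box constraints and general polynomial constraints

On a box, one quadratic constraint already encodes two Boolean quantifier blocks. We use the Motzkin–Straus theorem, as in [1], with a regularization of the kind introduced by Bomze [6].

**Theorem 2.1** *Deciding (0.1) for one quadratic constraint on a box is $\Pi_2^p$-complete, even for $X=[0,1]^n$.*

**Proof** Let $g$ be a quadratic on a polyhedron $\{Bx\leqslant b\}$. For index sets $J\subset I$, consider the feasible points whose active set is exactly $I$ and at which $-\nabla g$ is a combination of the rows in $J$ with positive coefficients. They form a convex set on which $g$ is constant. Linear programming finds a rational point in this set if it is nonempty, and every local minimizer lies in such a set.

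By [8], a point of this set is a local minimizer if and only if

$$
d^T\nabla^2g\,d\geqslant0\quad\text{whenever}\quad B_Id\leqslant0,\ B_Jd=0.
$$

This is a coNP condition, since quadratic programming is in NP [22]. Guessing $I,J$ shows that the existence of a local minimizer, with or without the requirement $g=0$, belongs to $\Sigma_2^p$.

For hardness, let $\psi(u,v)$ be a formula in 3-CNF with $L\geqslant2$ clauses. It is $\Sigma_2^p$-hard to decide whether $\psi(u,\cdot)$ is unsatisfiable for some Boolean $u$ [20]. Form a graph on the $3L$ occurrences of literals, joining two occurrences if they are in the same clause or are complementary. Let $A$ be its adjacency matrix.

Put $e_j(u)=1-u_i$ if occurrence $j$ is $u_i$, put $e_j(u)=u_i$ if it is $\neg u_i$, and put $e_j=0$ otherwise. For Boolean $u$, let $J(u)=\{j\mid e_j(u)=0\}$. Then $\psi(u,\cdot)$ is satisfiable exactly when $J(u)$ contains an independent set of size $L$. Define

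$$
C(y)=(2L-1)\,y^T(I+2A)y-2\Big(\sum_jy_j\Big)^2.
$$

This form has two properties.

(a) *$C\geqslant0$ on the nonnegative vectors supported in $J(u)$ if and only if $\psi(u,\cdot)$ is unsatisfiable.* The indicator of an independent set of size $L$ gives $C=-L$. If there is no such set, the Motzkin–Straus theorem [15] gives $(L-1)y^T(I+A)y\geqslant(\sum_jy_j)^2$ on these vectors, whence $C\geqslant0$.

(b) *No nonzero $y\geqslant0$ minimizes $C$ locally among the vectors with its support.* If the support contains an edge, the difference of the two corresponding unit vectors has negative curvature. If the support is independent and has size $r$, stationarity gives $(2L-1)y_i=2\sum_jy_j$ on it. Summing gives $2L-1=2r$, which is impossible.

On the unit box, let

$$
g(u,y)=C(y)+13L\sum_je_j(u)y_j+\sum_iu_i(1-u_i). \tag{2.1}
$$

Let $(u,y)$ be hidden. Strict concavity in each $u_i$ makes $u$ Boolean. Since $\partial C/\partial y_j\geqslant-12L$ on the box, $y_j=0$ for $j\notin J(u)$. Thus $C(y)=0$, and $C\geqslant0$ at the nearby points of the box with the same support. By homogeneity, the upper bounds of the box can be dropped from this statement. So $y=0$ by (b), and $\psi(u,\cdot)$ is unsatisfiable by (a).

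Conversely, let $\psi(u^0,\cdot)$ be unsatisfiable. By (a), for $y\geqslant0$,

$$
C(y)\geqslant-O(|y|)\sum_{j\notin J(u^0)}y_j.
$$

Near $u^0$ we have $e_j\geqslant1/2$ for $j\notin J(u^0)$. Hence $g\geqslant0$ near $(u^0,0)$ in the box, and this point is hidden. ∎

For the general case we use a theorem of Schaefer and Štefankovič [18]: deciding

$$
\forall\xi\in[0,1]^{N-1}\ \exists v\in[0,1]^{N'}:\ F(\xi,v)=0 \tag{2.2}
$$

is $\forall\exists\mathbb R$-complete for integer polynomials $F$ whose degree is bounded by a suitable constant. We may assume $N\geqslant2$.

**Lemma 2.1** *From (2.2) one can construct in polynomial time quadratic forms $E_1,\ldots,E_r$ in $y=(y_0,u,\ldots)$, with $u\in\mathbb R^N$, whose cone $K$ of common zeros has the following properties.*

*(i) $K\ne\{0\}$, and $y_0\neq0$ on $K\setminus\{0\}$.*

*(ii) Sentence (2.2) is false if and only if some $x\in\mathbb R^N$ is avoiding for $K$ and the forms $x_iu_j-x_ju_i$.*

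**Proof** Let $F^h(u,v)=u_N^{\deg F}F(u_1/u_N,\ldots,u_{N-1}/u_N,v)$. Let $V$ be the set of $(u,v,\sigma)$ with $|u|=1$, $v\in[0,1]^{N'}$, $\sigma\in[0,2]$ and

$$
F^h(u,v)\prod_{i<N}\big(u_i(u_N-u_i)+\sigma\big)=0.
$$

A unit vector $u$ is missing from the projection of $V$ exactly when $u_N\ne0$ and $(u_i/u_N)_{i<N}$ is a counterexample to (2.2) in the open cube. In particular, $V$ is nonempty. By compactness the counterexamples form a relatively open subset of the closed cube. So some unit vector is missing if and only if (2.2) is false.

Use squared slack variables for the bounds, and new variables for the intermediate products. This represents $V$ as the projection of a bounded set defined by quadratic equations, inside a ball whose radius $R$ has polynomial bit length. With one more slack variable, add the equation that the squares of all variables sum to $R^2$. Homogenize every equation to degree two with $y_0$.

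The last equation gives (i). The point $x=0$ is not avoiding, and $x\ne0$ is avoiding exactly when $x/|x|$ is missing from the projection of $V$. This gives (ii). ∎

In the rest of this section, "avoiding" refers to Lemma 2.1, and

$$
p(x,y)=\sum_iE_i(y)^2+\sum_{i<j}(x_iu_j-x_ju_i)^2.
$$

Thus $x$ is avoiding exactly when $\min_{|y|=1}p(x,y)>0$. The avoiding points form an open cone.

**Theorem 2.2** *Deciding (0.1) is $\forall\exists\mathbb R$-complete for one quartic form, and also for arbitrarily many quadratic forms. Both statements hold for $X=\mathbb R^n$ and for $X=[-1,1]^n$.*

**Proof** Membership follows from the definition of closure. By Lemma 1.1, it suffices to prove hardness on $\mathbb R^n$. For quadratic forms, apply Lemma 1.3 with $Q_0=0$, with the $\pm E_i$ as the other $Q_j$, and with the bilinear forms of Lemma 2.1.

For one quartic form, introduce scalars $s,t,w$ and let

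$$
g=p(x,y)+(tw-|y|^2)^2-sw^2y_0.
$$

If $x$ is avoiding, there is $c>0$ with $p(x',y)\geqslant c|y|^4$ for $x'$ near $x$ and $|y|\leqslant1$. For $t$ near $1$, the first two terms of $g$ then sum to at least $c'w^2$, with $c'>0$. They dominate the last term when $sy_0$ is small. So the point with this $x$, with $t=1$, and with $s,y,w$ zero is hidden.

Conversely, at a hidden point $g=0$ and $\partial g/\partial s=-w^2y_0=0$. Hence $p=0$ and $tw=|y|^2$. If $y\ne0$, these equations give $y_0\neq0$ and $w\neq0$, a contradiction. So $y=0$ and $tw=0$.

Suppose that $x$ is not avoiding, and take $y^*\neq0$ with $p(x,y^*)=0$. Choose $s'\ne0$ near $s$, a small $\delta$ with $s'\delta y_0^*>0$, and $(t',w')$ near $(t,w)$ with $t'w'=\delta^2|y^*|^2$. With $y=\delta y^*$, these values give $g<0$, a contradiction. ∎

To obtain isolated points, we must confine $x$ to a finite set without losing all avoiding points. The proof below uses two standard devices: deformation by high powers [5] and the construction of generic numbers by repeated squaring [13].

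**Lemma 2.2** *One can construct in polynomial time a system of quadratic equations in $x$ and auxiliary variables whose real solution set $W$ is finite and has the following property. If an avoiding point exists, then some point of $W$ has an avoiding $x$-component.*

**Proof** Put $\tilde p(x,y)=p(x,y)-(|x|^2-1)^2$. For $c\in\mathbb R^N$, consider

$$
\mathcal L(\zeta,c)=\sum_{j=0}^N\mu_j^2\,\tilde p(x,y^j)+c^Tx,\qquad \zeta=(x,y^0,\ldots,y^N,\mu),
$$

on the manifold $|y^0|=\cdots=|y^N|=|\mu|=1$. Its critical points in $\zeta$ are described by the sphere equations, by $\nabla_x\mathcal L=0$, and by the minors expressing that $\nabla_{y^j}\mathcal L$ is parallel to $y^j$ and $\nabla_\mu\mathcal L$ to $\mu$. Let $\Phi(\zeta,c)$ be the sum of the squares of these polynomials. It has degree at most 12. For every $c$ and every $\eta>0$, the system

$$
\nabla_\zeta\Big(\Phi(\zeta,c)+\eta\sum_i\zeta_i^{14}\Big)=0 \tag{2.3}
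$$

has finitely many solutions, because it expresses each $\zeta_i^{13}$ by terms of lower degree.

Let $\Theta(c,\eta)$ be the statement that some solution of (2.3) has an avoiding $x$-component. Assume that an avoiding point exists. We shall find explicit values of $(c,\eta)$ for which $\Theta$ holds.

*Step 1. Generic finiteness.* Partition $\{(\zeta,c)\mid\Phi=0\}$ into finitely many smooth semialgebraic manifolds. On each of them $d\mathcal L=\sum_ix_i\,dc_i$, and hence $\sum_idx_i\wedge dc_i=0$. The differential of the projection to $(x,c)\in\mathbb R^{2N}$ thus has an isotropic image, so its rank is at most $N$. The projected set therefore has dimension at most $N$. Consequently, for $c$ outside a proper algebraic set, the zeros of $\Phi(\cdot,c)$ have only finitely many $x$-components.

*Step 2. Small generic parameters.* The function $\varphi(x)=\min_{|y|=1}\tilde p(x,y)$ is positive at avoiding unit vectors, and is positive only at avoiding points. Also $\varphi(x)\leqslant|x|^2-(|x|^2-1)^2$, since $K\ne\{0\}$. Hence, for small $c$, the function $\varphi(x)+c^Tx$ has a global maximizer $x^*$, and $x^*$ is avoiding.

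By Danskin's formula and Carathéodory's theorem, there are minimizers $y^0,\ldots,y^N$ of $\tilde p(x^*,\cdot)$ on the sphere and a unit vector $\mu$ with

$$
\sum_j\mu_j^2\nabla_x\tilde p(x^*,y^j)+c=0.
$$

All the values $\tilde p(x^*,y^j)$ are equal, so these data form a critical point of $\mathcal L(\cdot,c)$. Thus the compact set $Z=\{\zeta\mid\Phi(\zeta,c)=0,\ x=x^*\}$ is nonempty.

Let $c$ also be as in Step 1. A small compact neighborhood of $Z$ contains no other zeros of $\Phi(\cdot,c)$, and all its points have avoiding $x$-components. For sufficiently small $\eta>0$, the function in (2.3) attains its minimum over this neighborhood in the interior. Hence $\Theta(c,\eta)$ holds.

*Step 3. Explicit parameters.* Write $(c,\eta)=(\varepsilon_1,\ldots,\varepsilon_{N+1})$. The statement $\Theta$ is a formula of polynomial size with two quantifier blocks. By effective quantifier elimination [5, Theorem 14.16], its truth is determined by the signs of finitely many nonzero integer polynomials in $\varepsilon$. Their degrees are at most $2^T$ and their coefficients have absolute value at most $2^{2^T}$, where $T$ is a fixed polynomial in the input size.

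Call a monomial of such a polynomial *leading* if it has the least exponent of $\varepsilon_{N+1}$, then the least exponent of $\varepsilon_N$, and so on. Choose $\varepsilon_1>0$ sufficiently small, then $\varepsilon_2>0$ sufficiently small, and so on. Each polynomial then has the sign of its leading coefficient, and the requirements of Step 2 are met. So this sign pattern implies $\Theta$.

Now take

$$
\varepsilon_i=2^{-2^{i(T+2)}}.
$$

Distinct monomials become distinct powers of $\varepsilon_1$, and the leading one is the largest. Since $2\cdot2^{2^T}\varepsilon_1<1$, each polynomial again has the sign of its leading coefficient. Hence $\Theta$ holds for these values.

They are obtained from $1/2$ by $(N+1)(T+2)$ squarings. Append the squaring equations to (2.3), and reduce the degree to two by introducing variables for products. All added variables are uniquely determined, so the solution set remains finite. ∎

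**Theorem 2.3** *Deciding whether a system of quadratic equations has an isolated real solution is $\exists\forall\mathbb R$-complete. The same holds for the existence of an isolated point of $S$ when $X=\mathbb R^n$ and the constraints are arbitrarily many quadratics or one quartic.*

**Proof** Membership is immediate. Append to the equations of $W$ the equations $E_i(y)=0$ and $x_iu_j=x_ju_i$. The solution set is a finite union of closed cones in $y$, one over each point of $W$. It has an isolated point exactly when one of these cones is $\{0\}$. By Lemmas 2.1 and 2.2, this happens exactly when (2.2) is false.

For the second assertion, replace each equation by two inequalities, or require the sum of their squares to be nonpositive. ∎

## 3 Local minimizers and examples

Parts (ii) and (iii) of the next result sharpen the NP-hardness results of [1] to completeness. Part (i) concerns a class in which the optimal value can be compared with any rational number in polynomial time.

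**Corollary 3.1** *Deciding whether a local minimizer exists is*

*(i) NP-hard for a quadratic objective under $m=4$ quadratic inequalities on $\mathbb R^n$, and $\exists\mathbb R$-complete for each fixed $m\geqslant6$, even when the objective is linear;*

*(ii) $\Sigma_2^p$-complete for a quadratic objective on a polyhedron, which may be unbounded;*

*(iii) $\exists\forall\mathbb R$-complete for a quartic polynomial on $\mathbb R^n$, even for a form.*

**Proof** (i) Take the forms of Theorem 1.1 or 1.2 and minimize $\tau$ subject to $g_i\leqslant\tau$. The local minimizers correspond to those of $G$, which are the hidden points by Lemma 1.1. Membership follows as in Theorem 1.2, because the existence of a better feasible point in a ball is expressed by a fixed number of quadratic equations.

(ii) Membership was shown in Theorem 2.1. For hardness, minimize (2.1) subject to $0\leqslant u_i\leqslant1$ and $y\geqslant0$. At a local minimizer $u$ is Boolean. Varying $y$ along its ray gives

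$$
C(y)\geqslant0,\qquad 2C(y)+13L\sum_je_j(u)y_j=0.
$$

So $y$ is supported in $J(u)$, and property (b) gives $y=0$. The rest of the proof of Theorem 2.1 applies unchanged.

(iii) Membership is immediate, and hardness follows from Theorem 2.2 and Lemma 1.1. ∎

**Remark 3.1** Exact global minimization of a quadratic over a polytope takes polynomial time with an NP oracle [22]. By Theorem 2.1, therefore, no polynomial-time algorithm decides (0.1) for one quadratic on a box even with free calls to such a global solver, unless the polynomial hierarchy collapses.

**Example 3.1** In (1.3), take $N=3$ and the single triple $(1,2,3)$. Then $D\equiv0$ and $Y=\{\alpha_1\beta_1\geqslant0\}$. Whenever $a_1b_1>0$, we have $|h|\geqslant\min\{|a_1|,|b_1|\}\,|y|$ on $Y$. By the proof of Theorem 1.1, the hidden set in $\mathbb R^7$ is exactly

$$
\{(x,0,0)\mid (x_2-x_1)(x_3-x_2)>0\}.
$$

The squared distance to $((1,2,3),0,0)$ thus has minimum zero on $S$ but a positive infimum on $\overline S$. If the triple $(2,1,3)$ is added, the betweenness instance becomes unsolvable. The resulting four forms on $\mathbb R^9$ satisfy (0.1).

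**Example 3.2** Take $N=3L$ and $L$ disjoint triples, so that (1.3) has $n=5L+2$ variables. At every hidden point all $a_j$ are nonzero. Each of their $2^L$ sign patterns is realized by a permutation solving the instance, and hence by a hidden point. The hidden set therefore has at least $2^{(n-2)/5}$ connected components.

In contrast, $S$ has only polynomially many components, because the algorithm of [11] samples every one of them. A sample of polynomial size can thus meet every component of the feasible set of four quadratic inequalities, but it cannot in general meet every component of the hidden set.

## References

[1] Ahmadi A A, Zhang J. On the complexity of finding a local minimizer of a quadratic function over a polytope [J]. *Mathematical Programming*, 2022, **195**: 783-792.

[2] Ahmadi A A, Zhang J. Complexity aspects of local minima and related notions [J]. *Advances in Mathematics*, 2022, **397**: 108119.

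[3] Bai F S, Luo X Y. Modified lower order penalty functions based on quadratic smoothing approximation [J]. *Operations Research Transactions*, 2012.

[4] Barvinok A I. Feasibility testing for systems of real quadratic equations [J]. *Discrete & Computational Geometry*, 1993, **10**: 1-13.

[5] Basu S, Pollack R, Roy M F. Algorithms in Real Algebraic Geometry [M]. 2nd ed. Berlin: Springer, 2006.

[6] Bomze I M. Evolution towards the maximum clique [J]. *Journal of Global Optimization*, 1997, **10**: 143-164.

[7] Bürgisser P, Cucker F. Exotic quantifiers, complexity classes, and complete problems [J]. *Foundations of Computational Mathematics*, 2009, **9**: 135-170.

[8] Contesse L. Une caractérisation complète des minima locaux en programmation quadratique [J]. *Numerische Mathematik*, 1980, **34**: 315-332.

[9] Degtyarev A, Itenberg I, Kharlamov V. On the number of components of a complete intersection of real quadrics. arXiv:0806.4077, 2008.

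[10] Erickson J, van der Hoog I, Miltzow T. Smoothing the gap between NP and $\exists\mathbb R$ [C]. *61st IEEE Symposium on Foundations of Computer Science*, 2020.

[11] Grigoriev D, Pasechnik D V. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets [J]. *Computational Complexity*, 2005, **14**: 20-52.

[12] Jungeblut P, Kleist L, Miltzow T. The complexity of the Hausdorff distance [J]. *Discrete & Computational Geometry*, 2024, **71**: 177-213.

[13] Koiran P. The real dimension problem is $\mathrm{NP}_{\mathbb R}$-complete [J]. *Journal of Complexity*, 1999, **15**: 227-238.

[14] Mnëv N E. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties [C]. *Lecture Notes in Mathematics*, 1988, **1346**: 527-543.

[15] Motzkin T S, Straus E G. Maxima for graphs and a new proof of a theorem of Turán [J]. *Canadian Journal of Mathematics*, 1965, **17**: 533-540.

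[16] Murty K G, Kabadi S N. Some NP-complete problems in quadratic and nonlinear programming [J]. *Mathematical Programming*, 1987, **39**: 117-129.

[17] Opatrny J. Total ordering problem [J]. *SIAM Journal on Computing*, 1979, **8**: 111-114.

[18] Schaefer M, Štefankovič D. Beyond the existential theory of the reals [J]. *Theory of Computing Systems*, 2024, **68**: 195-226.

[19] Shor P W. Stretchability of pseudolines is NP-hard [C]. *Applied Geometry and Discrete Mathematics*. Providence: American Mathematical Society, 1991: 531-554.

[20] Stockmeyer L J. The polynomial-time hierarchy [J]. *Theoretical Computer Science*, 1976, **3**: 1-22.

[21] Tuy H. Robust solution of nonconvex global optimization problems [J]. *Journal of Global Optimization*, 2005, **32**: 307-323.

[22] Vavasis S A. Quadratic programming is in NP [J]. *Information Processing Letters*, 1990, **36**: 73-77.

[23] Wu Z Y, Bai F S, Yang X Q, et al. An exact lower order penalty function and its smoothing in nonlinear programming [J]. *Optimization*, 2004, **53**(1): 51-68.
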